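# A short proof of consistency for an estimated Polya frequency function$_2$

Claude

*Autonomous unpublished manuscript*

**Abstract:** Pal, Woodroofe and Meyer showed that the maximum likelihood estimator of a log-concave density on the line is almost surely Hellinger consistent. We deduce their theorem from one deterministic inequality, obtained by trimming the two tails of the true distribution and raising the estimator to a power equal to the remaining mass. No preliminary bound on the estimator is needed. Probability enters only through the Glivenko–Cantelli Theorem and the Strong Law of Large Numbers.

## 1. Introduction

A Polya frequency function of order two [$\mathrm{PFF}_2$] is a log-concave density. Hellinger consistency of the non-parametric maximum likelihood estimator [NPMLE] in this class is due to Pal, Woodroofe and Meyer [10]. The difficulty is that the logarithm of the estimator is unbounded below and has no evident upper bound that is uniform in the sample size. In [10] an upper bound is obtained from a separate argument with order statistics, and a lower bound is forced by adding a constant to the density and later letting it decrease to zero. Cule and Samworth [3] keep both steps. Dümbgen, Samworth and Schuhmacher [6] bound the maximum and extract convergent subsequences of concave functions. Barber and Samworth [1] use Lipschitz majorants of the log-density, after bounding the density from below on a ball by means of moment inequalities. These three papers also cover higher dimensions and misspecified models, which are not considered here. Rates of convergence may be found in [5], [4] and [7].

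The proof below needs no upper or lower bound on the estimator, no added constant and no compactness. Its first lemma bounds the log-likelihood of a unimodal density by a trimmed expectation, with the trimmed mass placed at the mode. Its second lemma shows that, for a log-concave density, the contribution of the mode can be absorbed into a slightly larger function, however high the mode may be.

Several ingredients are borrowed. The passage from likelihood to Hellinger distance is standard; see van de Geer [11] and [10]. Integration over level sets is used for this problem in [3], and comparison with a majorant of nearly unit mass in [6] and [1]. The inequality in Lemma 2 is a known comparison of Rényi entropies, and its proof follows that of Bobkov and Madiman [2, Theorem IV.1]. Mendelson [9] has emphasized that lower bounds on empirical means of non-negative functions do not require boundedness. What appears to be new is the trimming inequality of Lemma 1, together with the choice of the remaining mass as the exponent in Lemma 2.

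Section 2 recalls the estimator, and Section 3 contains the entire proof. The two intermediate theorems of [10], which that proof does not use, are recovered in Section 4.

## 2. The NPMLE

Write $\mathcal F$ for the class of densities $g$ on $\mathbb R$ such that

$$g(x)^p g(y)^{1-p}\le g[px+(1-p)y] \tag{2.1}$$

for all $x,y\in\mathbb R$ and $0<p<1$. These are the $\mathrm{PFF}_2$ densities. Each is unimodal, in the sense that $\{x: g(x)\ge c\}$ is an interval, possibly empty, for every $c>0$.

Let $X_1,X_2,\ldots$ be independent with density $f$ and distribution function $F$, and let $F_n$ be the empirical distribution function of $X_1,\ldots,X_n$. The same letters denote the corresponding measures. The NPMLE $\hat f_n$ maximizes

$$\ell_n(g)=\sum_{i=1}^n\log g(X_i)=n\int_{\mathbb R}\log(g)\,dF_n$$

over $g\in\mathcal F$. With probability one [$w.p.1$] a maximizer exists for every $n\ge2$; see Walther [12] or [6, Theorem 2.2]. Nothing about its form will be used, only that $\hat f_n\in\mathcal F$ and that, when $f\in\mathcal F$,

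$$\ell_n(\hat f_n)\ge\ell_n(f). \tag{2.2}$$

## 3. Consistency

As in [10], assume that

$$\int_{\mathbb R}|\log(f)|\,dF<\infty. \tag{3.1}$$

This is automatic for $f\in\mathcal F$, as is checked in Section 4. For non-negative integrable functions, not necessarily densities, define the Hellinger distance $h$ by

$$h^2(g_1,g_2)=\int_{\mathbb R}(\sqrt{g_1}-\sqrt{g_2})^2dx.$$

The result to be established is: *if $f$ is a $PFF_2$ density, then $h(f,\hat f_n)\to0$ $w.p.1$.*

Let

$$\delta_n=\sup_I|F_n(I)-F(I)|,$$

where $I$ ranges over all intervals. Then $\delta_n>0$, since $F$ has no atoms, and $\delta_n\to0$ $w.p.1$, by the Glivenko–Cantelli Theorem. Consider only those $n$ for which $\delta_n<1/2$. Choose $a_n<b_n$ with $F(a_n)=\delta_n=1-F(b_n)$, and put

$$J_n=[a_n,b_n],\qquad p_n=F(J_n)=1-2\delta_n.$$

**Lemma 1.** *If $g$ is a unimodal density and $g\le C<\infty$, then*

$$\int_{J_n}\log\Big(\frac Cg\Big)dF\le\int_{\mathbb R}\log\Big(\frac Cg\Big)dF_n.$$

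*Proof.* Every interval $I$ satisfies

$$F(J_n\cap I^c)\le F_n(I^c). \tag{3.2}$$

This is clear if $J_n\subseteq I$. Otherwise $I$ omits a point of $J_n$, so it is disjoint from one of the tails $(-\infty,a_n)$ and $(b_n,\infty)$. That tail has mass $\delta_n$, whence

$$F(J_n\cap I^c)+\delta_n\le F(I^c)\le F_n(I^c)+\delta_n.$$

Now take $I=\{g\ge Ce^{-t}\}$, so that $I^c=\{\log(C/g)>t\}$, and integrate (3.2) over $0<t<\infty$. □

**Lemma 2.** *Let $g\in\mathcal F$ and $0<p<1$. Then $C=\sup_xg(x)$ is finite, and $r=C^{1-p}g^p$ satisfies*

$$\int_{\mathbb R}r\,dx\le\frac1p\qquad\text{and}\qquad h^2(r,g)\le\frac1p-1.$$

*Proof.* Integrating (2.1) with respect to $x$ gives $g(y)^{1-p}\int g^p\,dx\le1/p$. Taking the supremum over $y$ shows that $C<\infty$ and $\int r\,dx\le1/p$. Since $r\ge g$, we have $(\sqrt r-\sqrt g)^2\le r-g$, which gives the second inequality. □

**Theorem 3.1.** *If (3.1) holds and $\delta_n<1/2$, then for every $g\in\mathcal F$,*

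$$h^2(f,g)\le4\Big(\frac1{p_n}-p_n\Big)+2\Big[\int_{J_n}\log(f)\,dF-\frac{p_n}n\ell_n(g)\Big]. \tag{3.3}$$

*Proof.* We may suppose that $\ell_n(g)>-\infty$. Write $J=J_n$ and $p=p_n$, and take $C$ and $r$ from Lemma 2. Since $\log(r)=\log(C)-p\log(C/g)$ and $F(J)=p$, Lemma 1 gives

$$\int_J\log(r)\,dF\ge p\log(C)-p\int_{\mathbb R}\log\Big(\frac Cg\Big)dF_n=\frac pn\ell_n(g). \tag{3.4}$$

Next, since $2\sqrt t\ge2+\log(t)$,

$$\begin{aligned}h^2(f,r)&\le1+\int_{\mathbb R}r\,dx-2\int_J\sqrt{r/f}\;dF\\&\le1+\int_{\mathbb R}r\,dx-2p+\int_J\log(f)\,dF-\int_J\log(r)\,dF.\end{aligned} \tag{3.5}$$

So, by (3.4) and Lemma 2,

$$h^2(f,r)+h^2(r,g)\le\frac2p-2p+\int_J\log(f)\,dF-\frac pn\ell_n(g).$$

By the triangle inequality, $h^2(f,g)$ is at most twice the left side. □

**Corollary 1.** *If $f$ is a $PFF_2$ density, then $\lim_{n\to\infty}h^2(f,\hat f_n)=0$ $w.p.1$.*

*Proof.* Put $g=\hat f_n$ in (3.3), and use (2.2) to replace $\ell_n(\hat f_n)$ by $\ell_n(f)$. With probability one, $p_n=F(J_n)\to1$, and so $\int_{J_n}\log(f)\,dF\to\int_{\mathbb R}\log(f)\,dF$ by (3.1). By the Strong Law of Large Numbers, $\ell_n(f)/n$ has the same limit $w.p.1$. The bound therefore tends to zero. □

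## 4. Complements

To check (3.1) for $f\in\mathcal F$, let $M=\sup_xf(x)$. Then $0\le f\log(M/f)\le2\sqrt{Mf}$, and the right side is integrable by Lemma 2 with $p=1/2$.

The proof of Corollary 1 applies to any $g_n\in\mathcal F$ for which $\ell_n(g_n)\ge\ell_n(f)-o(n)$ $w.p.1$. Exact maximization is therefore unnecessary.

The boundedness of the estimator, which precedes consistency in [10, Theorem 3.2], now follows from it.

**Corollary 2.** *Let $f\in\mathcal F$, $M=\sup_xf(x)$ and $C_n=\sup_x\hat f_n(x)$. Then $\limsup_{n\to\infty}C_n\le4M$ and $\sup_{n\ge2}C_n<\infty$ $w.p.1$.*

*Proof.* By Lemma 2 with $p=1/2$, each $C_n$ is finite and

$$1-\frac12h^2(f,\hat f_n)=\int_{\mathbb R}\sqrt{f\hat f_n}\,dx\le\sqrt M\int_{\mathbb R}\sqrt{\hat f_n}\,dx\le2\sqrt{\frac M{C_n}}.$$

The left side tends to one $w.p.1$, by Corollary 1. □

Finally, Lemma 1 yields the conditional result of [10, Theorem 3.1] on maximum likelihood in an arbitrary class of unimodal densities containing $f$.

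**Theorem 4.1.** *Let $f$ be any density satisfying (3.1). Suppose that, $w.p.1$, the $g_n$ are unimodal densities with $\ell_n(g_n)\ge\ell_n(f)$, and that $C_n=\sup_xg_n(x)$ satisfies $\log(C_n)=o[\sqrt n/\log(n)]$. Then $h(f,g_n)\to0$ $w.p.1$.*

*Proof.* For large $n$, Lemma 1 may be rearranged as

$$\int_{J_n}\log(g_n)\,dF\ge\frac1n\ell_n(g_n)-2\delta_n\log(C_n).$$

The derivation of (3.5) remains valid with $g_n$ in place of $r$. So,

$$h^2(f,g_n)\le4\delta_n+2\delta_n\log(C_n)+\Big[\int_{J_n}\log(f)\,dF-\frac1n\ell_n(f)\Big].$$

The bracket tends to zero $w.p.1$, as in Corollary 1. The Dvoretzky–Kiefer–Wolfowitz inequality [8] states that $P[\sup_x|F_n(x)-F(x)|>t]\le2e^{-2nt^2}$ for $t>0$. By the Borel–Cantelli Lemma, $\delta_n\le2\sqrt{\log(n)/n}$ for all large $n$ $w.p.1$, so the other two terms tend to zero as well. □
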